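# On the Energy Learned by Short-Run Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are commonly trained with a Langevin sampler that starts from noise and stops after a fixed number of steps, long before it mixes. Existing theory describes the equilibria of such training but leaves open whether one exists. Is there a single time-independent energy whose short run ends exactly at the data distribution? We prove that there is, on the torus, in every dimension, for every time horizon and for all smooth positive noise and data densities. No convexity, smallness or mixing assumption is needed. We further show that (i) the $K$-step sampler, with its last noise increment omitted, reproduces the data exactly, using energies bounded independently of $K$; (ii) if that increment is kept, the best error for analytic data is exponentially small in $K$, with an exponent that we determine; (iii) the learned Gibbs density is necessarily far from the data for short horizons, while for long horizons it is unique and exponentially close to the data.

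## 1. Introduction

An energy-based model (EBM) represents a density as $e^{-U}/\int e^{-U}$. The gradient of its likelihood involves samples from the model, and these are usually replaced by the output of a few unadjusted Langevin steps (Du & Mordatch, 2019). Nijkamp et al. (2019; 2020) restarted the chain from noise at every update and ran it for a fixed number of steps. They found that this short-run sampler becomes a good generator, even though long runs with the same energy give unrealistic samples.

The accepted explanation is that training stops when the short-run output matches the data (Nijkamp et al., 2019; Agoritsas et al., 2023). This presupposes that some energy produces the match, which is far from obvious. A diffusion model may change its drift at every step. A short-run EBM must use the same gradient field throughout, and must arrive at the data at a prescribed time while still out of equilibrium. The matching equation has no evident convex structure, and it can be unsolvable even in a well-specified parametric family (Example 3.6). To our knowledge, no general existence theorem was available.

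In this paper we solve the matching equation over the class of all energies. Its solution must compensate both for the lack of mixing and for the discretization, so we call it an *inverse modified energy*. The main step is an a priori estimate: the initial and final densities of a reversible diffusion already control its energy. Our results are as follows.

- For any smooth positive densities $p_0,p$ on the torus and any $T>0$, the Langevin diffusion of some smooth energy carries $p_0$ exactly to $p$ at time $T$.
- The same is true of the $K$-step sampler when the last noise increment is omitted, for every $K$, with a bound on the energy that is uniform in $K$.
- The learned Gibbs density has Kullback–Leibler divergence at least of order $1/T$ from the data as $T\to0$, unless $p=p_0$. It converges to the data exponentially as $T\to\infty$.
- When the last increment is kept and the data are analytic of width $a$, the optimal error exponent is $a^2K/T$.

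### 1.1 Related Works

Nijkamp et al. (2019) interpreted short-run training as moment matching, and Xie et al. (2022) extended this view to chains initialized by a normalizing flow. Xiao et al. (2021) studied the noiseless sampler as a generator. Decelle et al. (2021) documented the out-of-equilibrium regime in Boltzmann machines. Agoritsas et al. (2023) showed that an equilibrium of training reproduces the data statistics at the run length used for training, and they solved a Gaussian model explicitly. These works do not establish solvability for general data. Carbone et al. (2023) take another route and correct the sampler by reweighting.

Steering a diffusion to a given law is classical when the drift may depend on time; see Tzen & Raginsky (2019). In the time-homogeneous case, Cox et al. (2011) constructed generalized martingale diffusions on the line with a given law at an exponential time. Ekström et al. (2013) and Noble (2013) treated a deterministic time by topological arguments. In these one-dimensional results the unknown is the speed measure. De Nitti & Fernández-Real (2024) transport measures by autonomous vector fields, without noise and without requiring a gradient field. In our problem the dimension is arbitrary, the noise is fixed, and the only unknown is one scalar function.

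Perturbing an equation so that its discretization reproduces a desired flow is the principle of modifying integrators (Chartier et al., 2007; Abdulle et al., 2012). Zhu et al. (2022) proved that a Neural ODE trained through a solver approximates such an "inverse modified" equation. We use their term. In Theorem 3.5 we also use the step-dependent truncation of a divergent expansion that is standard in this literature. The analytic tools we need are credited in the appendix.

## 2. Preliminaries

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$, with normalized Lebesgue measure $dx$. We write $\|\cdot\|_q$ for the norm of $L^q(dx)$ and $\|\cdot\|_{q,\mu}$ for the norm of $L^q(\mu\,dx)$. Throughout,
$$r=d+1,\qquad \alpha=1/(d+1).$$
Energies matter only up to constants, and $\mathcal X$ denotes the Banach space of mean-zero functions in $C^{2,\alpha}(\mathbb T)$. Let $\mathcal D(B)$ be the set of probability densities with $\|\log p\|_{C^{4,\alpha}}\le B$. Every smooth positive density belongs to some $\mathcal D(B)$. The heat operator $H_t=e^{t\Delta}$ adds Gaussian noise of covariance $2tI$, and $S_\#$ denotes push-forward by a map $S$.

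The Gibbs density of an energy $U$ is $\mu_U=e^{-U}/\int e^{-U}$. Its Langevin diffusion is
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0 .$$
The density $\rho_t$ of $X_t$ solves
$$\partial_t\rho_t=A_U\rho_t,\qquad A_Uf=\Delta f+\nabla\cdot(f\nabla U). \tag{1}$$

### 2.1 Short-Run Training

Fix a horizon $T>0$ and a number of steps $K$, and put $h=T/K$. The short-run sampler is
$$X_{k+1}=X_k-h\nabla U(X_k)+\sqrt{2h}\,\xi_k,\qquad X_0\sim p_0, \tag{2}$$
with independent standard Gaussian $\xi_k$. The density of $X_k$ is
$$\rho^{(k)}=R_U^k\,p_0,\qquad R_U=H_hS_\#,\qquad S=\mathrm{id}-h\nabla U .$$
We denote the discrete and continuous outputs by
$$q_K(U)=\rho^{(K)},\qquad q_\infty(U)=\rho_T .$$
Multiplying the noise variance by $\sigma$ amounts to using the energy $U/\sigma$ and the horizon $\sigma T$. Samplers with weak noise therefore correspond to small $T$.

For a parametrized energy $U_\theta$, the population training dynamics is
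$$\dot\theta=\mathbb E_{q_K(U_\theta)}[\nabla_\theta U_\theta]-\mathbb E_{p_{\rm data}}[\nabla_\theta U_\theta]. \tag{3}$$

## 3. Main Results

### 3.1 Inverse Modified Energies

We call $U$ an *inverse modified energy* of $p_{\rm data}$, for $K\in\{1,2,\dots,\infty\}$, if
$$q_K(U)=p_{\rm data}. \tag{4}$$
Such an energy is an equilibrium of (3) in every model that contains it. Conversely, if the energy may vary in all smooth directions, then every equilibrium satisfies (4).

The true energy $-\log p_{\rm data}$ generally does not solve (4). To see what replaces it, take $K=\infty$ and $p_{\rm data}=p$, and evaluate (1) at time $T$:
$$\nabla\cdot\big(p\,\nabla(U+\log p)\big)=\partial_t\rho_t\big|_{t=T}. \tag{5}$$
The correction $U+\log p$ is thus determined by how fast the law is still changing when the sampler stops. The right side depends on $U$ through the whole run, so (5) is a nonlinear fixed-point equation.

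For finite $K$, the last operation in (2) is the addition of noise. The natural target is then $H_hp$, that is, the data perturbed by one increment of the sampler's noise. Since $H_h$ is injective, $q_K(U)=H_hp$ holds exactly when the sampler with its last noise increment omitted has output law $p$.

### 3.2 Existence and Uniform Bounds

**Theorem 3.1.** *Let $T\ge\tau>0$ and $p_0,p\in\mathcal D(B)$. There exists $U\in\mathcal X$ with $q_\infty(U)=p$. Every such $U\in\mathcal X$ satisfies*
$$\|U\|_{\mathcal X}\le C(d,B,\tau),$$
*and is smooth if $p$ is smooth.*

*Proof.* See Appendices B.1–B.3. ∎

The difficulty is that the usual estimates for (1) depend on $U$, which is unknown. We begin instead with an estimate on time derivatives that holds for all reversible diffusions. Informally, it bounds the size of the energy by the square root of that same size. A second argument excludes deep narrow wells, and a degree argument then gives existence.

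**Theorem 3.2.** *Let $T>0$, $K\ge1$, $h=T/K$ and $p_0\in\mathcal D(B)$.*

*(a) The outputs $q_K(U)$ of Lipschitz energies are exactly the densities $H_h\nu$, where $\nu$ ranges over all probability measures on $\mathbb T$.*

*(b) For every $p\in\mathcal D(B)$ there is $U_K\in\mathcal X$ such that*
$$q_K(U_K)=H_hp,\qquad \|U_K\|_{\mathcal X}\le C(d,B,T).$$
*The constant does not depend on $K$. Every $C^2$ limit point $U$ of $(U_K)$ as $K\to\infty$ satisfies $q_\infty(U)=p$.*

*Proof.* See Appendix B.4. ∎

The argument for (a) only bounds the gradient of the energy by $O(1/h)$. Part (b) shows that the energy need not become rougher as steps are added. Consequently, the size of the model can be chosen independently of $K$.

**Corollary 3.3.** *Let $\mathcal N$ be a class of energies that is dense in $C^1(\mathbb T)$, such as tanh networks in the features $\cos x_i,\sin x_i$. For every $\varepsilon>0$ there is a finite subset of $\mathcal N$, depending only on $d,B,T,\varepsilon$, with the following property. For all $K\ge1$ and $p_0,p\in\mathcal D(B)$, it contains a $V$ with $\mathrm{KL}(H_hp\,\|\,q_K(V))\le\varepsilon$.*

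*Proof.* By the chain rule for relative entropy and data processing,
$$\mathrm{KL}(q_K(U_K)\,\|\,q_K(V))\le \tfrac T4\|\nabla U_K-\nabla V\|_\infty^2 .$$
By Theorem 3.2(b), all the $U_K$ lie in one compact subset of $C^1$. Cover it by finitely many small balls centered in $\mathcal N$. ∎

### 3.3 The Discrepancy between $\mu_U$ and $p$

The next theorem applies to every solution of the continuous-time matching equation, however it was found.

**Theorem 3.4.** *Let $p_0,p\in\mathcal D(B)$, and let $U\in\mathcal X$ satisfy $q_\infty(U)=p$ at horizon $T$.*

*(a) If $p\ne p_0$, then $\mu_U\ne p$. Moreover, with $W_2$ the Wasserstein distance,*
$$\mathrm{KL}(p\,\|\,\mu_U)\ \ge\ e^{-2B}\,\frac{W_2^2(p_0,p)}{T}-2 .$$

*(b) There are $T_1,C,c>0$, depending only on $d$ and $B$, such that for $T\ge T_1$ the solution is unique in $\mathcal X$ and*
$$\|\log(\mu_U/p)\|_\infty\le Ce^{-cT}.$$

*Proof.* See Appendix B.5. ∎

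At a short horizon, or with weak noise, exact short-run samples therefore force a poor long-run density. This agrees with the two regimes observed by Nijkamp et al. (2020).

### 3.4 Learning Data without Added Noise

Suppose now that the sampler keeps its last noise increment and the target is $p$ itself. By Theorem 3.2(a), exact matching is usually impossible. The remaining error can nevertheless be made much smaller than the $O(1/K)$ weak error of the Euler scheme. Write $\hat p(k)$, $k\in\mathbb Z^d$, for the Fourier coefficients of $p$.

**Theorem 3.5.** *Let $T>0$ and $p_0,p\in\mathcal D(B)$, with $p$ smooth. There is a bounded sequence $(U_K)$ in $\mathcal X$ with $\|q_K(U_K)-p\|_\infty=O(K^{-n})$ for every $n$. If*
$$a=\liminf_{|k|\to\infty}\frac{-\log|\hat p(k)|}{|k|}\in(0,\infty),$$
*then the bounded sequence can be chosen so that*
$$\|q_K(U_K)-p\|_\infty\le\exp\big(-(a^2/T-o(1))K\big).$$
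*This exponent is optimal: every sequence of Lipschitz energies $V_K$, bounded or not, satisfies*
$$\limsup_{K\to\infty}K^{-1}\log\|q_K(V_K)-p\|_1\ge-a^2/T .$$

*Proof.* See Appendix B.6. ∎

### 3.5 Discussion on the Assumptions

If $U$ is smooth, then $q_\infty(U)$ is smooth and positive. Theorem 3.1 therefore identifies the range of $q_\infty$ on smooth energies exactly. The dependence of its bound on $\tau$ cannot be removed, by Theorem 3.4(a).

It is also essential that the energy may leave a given parametric family, even one that contains the true energy.

**Example 3.6.** Let $d=1$, $p_0=1$, $K=\infty$ and $U_\theta=\theta\phi$. Suppose that $\phi$ is smooth, has a nondegenerate global maximum, and has a nondegenerate local minimum $x_1$ with $\phi(x_1)>\min\phi$.

Put $y=x-x_1$. Choose $\ell,c>0$ such that $y\phi'(x)\ge cy^2$ for $|y|\le\ell$. For $\theta>0$, the generator applied to $y^4$ on this interval is at most
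$$12y^2-4c\theta y^4\le 9/(c\theta).$$
By Dynkin's formula, a path started in $|y|\le\ell/2$ leaves $|y|<\ell$ before time $T$ with probability at most $1/16+9T/(c\theta\ell^4)$. A fixed amount of mass thus stays near $x_1$ as $\theta\to+\infty$. The same argument applies near the maximum as $\theta\to-\infty$. For bounded $\theta$, the outputs are uniformly positive. Hence
$$\inf_{\theta\in\mathbb R}\int\phi\,q_\infty(\theta\phi)>\min\phi .$$
On the other hand, $\int\phi\,\mu_{\theta_*\phi}\to\min\phi$ as $\theta_*\to\infty$. For the data $\mu_{\theta_*\phi}$ with $\theta_*$ large, the right side of (3) is therefore bounded below by a positive constant. Training has no equilibrium, and $\theta\to\infty$.

## 4. Conclusion and Limitations

We have shown that the matching equation behind short-run EBM training is solvable for all smooth positive data on the torus. One time-independent energy suffices at any horizon, and discretization can be compensated exactly, apart from the final noise increment, with energies bounded uniformly in the number of steps. We also determined the cost of that increment for analytic data and bounded the discrepancy between the learned Gibbs density and the data.

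Our results concern the population equation on a compact state space. The constants are not explicit and may grow very quickly with $d$, $B$ and $1/T$. Uniqueness is proved only for long horizons in continuous time. We do not prove that the dynamics (3) converges to the equilibria constructed here.

## A. Analytic Tools

### A.1 Known Results

We use the Calderón–Zygmund and Schauder estimates (Gilbarg & Trudinger, 2001; Krylov, 1996) and the basic properties of the Leray–Schauder degree (Deimling, 1985).

**Reversible diffusions.** Let $U\in\mathcal X$, $\mu=\mu_U$ and
$$L=\Delta-\nabla U\cdot\nabla=\mu^{-1}\nabla\cdot(\mu\nabla).$$
The Markov semigroup $P_t=e^{tL}$ is self-adjoint on $L^2(\mu)$ and has a positive continuous kernel. For $p_0\in\mathcal D(B)$, the solution of (1) is
$$\rho_t=\mu u_t,\qquad u_t=P_tu_0,\qquad u_0=p_0/\mu .$$
The function $u$ is a classical solution of $\partial_tu=Lu$ up to $t=0$. It is smooth in $t$ for $t>0$, and it tends to $1$ uniformly as $t\to\infty$.

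A Markov operator with a positive kernel strictly decreases the $L^1$ norm of every nonzero signed density of total mass zero. This applies to both $e^{TA_U}$ and $R_U$.

**Analyticity** (Liskevich & Perelmuter, 1995; Ouhabaz, 2005, Chapter 3). For $1<q<\infty$, a symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^q$ in the sector $|\arg z|<\arcsin(2\sqrt{q-1}/q)$. Cauchy's estimate gives
$$\|\partial_t^jP_tf\|_{q,\mu}\le j!\,\Big(\frac{q}{2t\sqrt{q-1}}\Big)^j\|f\|_{q,\mu}. \tag{6}$$
We need both that this bound is independent of $U$ and that it involves $\sqrt{q-1}$ rather than $q-1$.

**Optimal transport on the torus** (Cordero-Erausquin, 1999). For a density $f$ and a probability measure $\nu$, the optimal plan for the squared distance is unique. It is induced by a map $\mathrm{id}-\nabla\psi$, with $\psi$ periodic and Lipschitz. If both measures have positive $C^{1,\alpha}$ densities, then the mean-zero potential $\psi$ lies in $\mathcal X$. Its norm is bounded in terms of $d$ and the $C^{1,\alpha}$ norms and lower bounds of the densities. This is the periodic version of Caffarelli's regularity theory; see Manole et al. (2024) for the uniform statement. Finally, weak limits of optimal plans are optimal (Villani, 2009, Theorem 5.20).

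### A.2 Two Elementary Estimates

The first estimate is a form of the maximum principle of Murthy & Stampacchia (1968). It requires no upper bound on the coefficient.

**Lemma A.1.** *Let $b\in C^1(\mathbb T)$ be positive, let $\psi\in C^2(\mathbb T)$, and put $F=-\nabla\cdot(b\nabla\psi)$. Then*
$$\operatorname{osc}\psi\le C(d)\,\|1/b\|_r\|F\|_r .$$

*Proof.* Put $M=\|1/b\|_r\|F\|_r$. If $M=0$, then $\psi$ is constant, so assume $M>0$. Subtract a median from $\psi$ and let $V(k)=|\{\psi>k\}|$, so that $V(0)\le1/2$.

For $0\le k<l$, test the equation with $\eta=\min\{(\psi-k)_+,\,l-k\}$:
$$\int b|\nabla\eta|^2=\int F\eta\le(l-k)\|F\|_rV(k)^{1-1/r}.$$
By the Cauchy–Schwarz and Hölder inequalities,
$$\|\nabla\eta\|_1^2\le\int b|\nabla\eta|^2\int_{\{\psi>k\}}b^{-1}\le(l-k)\,M\,V(k)^{2-2/r}.$$
Since $\eta$ vanishes on at least half of the torus, $\|\eta\|_{d/(d-1)}\le C\|\nabla\eta\|_1$, with the supremum norm on the left if $d=1$. Whenever $V(l)>0$, it follows that
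$$(l-k)\,V(l)^{2-2/d}\le CM\,V(k)^{2-2/r}.$$
Set $k_0=0$ and $k_{j+1}=k_j+C'M2^{-j(2/d-2/r)}$. If $C'=C'(d)$ is large enough, the last inequality gives $V(k_j)\le2^{-j-1}$ by induction. Since $r>d$, we have $\sup_jk_j\le CM$, and so $\psi\le CM$. The same argument applies to $-\psi$. ∎

**Lemma A.2.** *For $f\in C^{r+1}[T-\ell,T]$,*
$$|f(T)|\le C(r)\Big(\ell^{-1}\int_{T-\ell}^T|f|+\ell^{\,r}\int_{T-\ell}^T|f^{(r+1)}|\Big).$$

*Proof.* Let $Q$ be the Taylor polynomial of $f$ of degree $r$ at $T$. Then $|f-Q|\le\ell^r\int|f^{(r+1)}|$ on the interval. Scaling and the equivalence of norms on polynomials of degree at most $r$ give $|f(T)|=|Q(T)|\le C\ell^{-1}\int|Q|$. ∎

## B. Proofs

### B.1 The A Priori Estimate

**Proposition B.1.** *Let $T\ge\tau$ and $p_0,p\in\mathcal D(B)$. If $U\in\mathcal X$ and $q_\infty(U)=p$, then $\|U\|_{\mathcal X}\le C(d,B,\tau)$.*

*Proof.* All constants $c,C>0$ in this proof depend only on $d,B,\tau$. We use the notation of Appendix A.1. Since $u_0=p_0/\mu$ and $u_T=p/\mu$, we have $u_T\le e^{2B}u_0$. Applying $P_T$ repeatedly gives
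$$u_{nT}\le e^{2Bn}u_0,\qquad n\ge1. \tag{7}$$
Define the time averages
$$w=\frac1T\int_0^Tu_t\,dt,\qquad m=\mu w=\frac1T\int_0^T\rho_t\,dt .$$
Integrating (1) over time yields
$$\nabla\cdot(m\nabla\log w)=\nabla\cdot(\mu\nabla w)=(p-p_0)/T .$$
Since $\int w\mu=1$, the function $\log w$ vanishes somewhere. Lemma A.1 therefore gives
$$\|\log w\|_\infty\le C\|1/m\|_r. \tag{8}$$

**Step 1: bounding the time average.** Let $\varepsilon$ be the largest number in $(0,1]$ with $\|u_0\|_{1+\varepsilon,\mu}\le2$. It exists because the norm is continuous in the exponent and $\|u_0\|_{1,\mu}=1$. We show that $\varepsilon\ge c$.

By (6),
$$\|\partial_t^{r+1}\rho_t\|_1=\|\partial_t^{r+1}u_t\|_{1,\mu}\le2(r+1)!\,(t\sqrt\varepsilon)^{-r-1}.$$
Put $\delta=T\sqrt\varepsilon/2$ and
$$G(x)=\delta^r\int_{T-\delta}^T|\partial_t^{r+1}\rho_t(x)|\,dt .$$
Then $\|G\|_1\le2(r+1)!$. For $0<\eta\le1$, apply Lemma A.2 to $t\mapsto\rho_t(x)$ with $\ell=\eta\delta$. This gives
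$$e^{-B}\le p(x)\le C\Big(\frac{m(x)}{\eta\sqrt\varepsilon}+\eta^rG(x)\Big).$$
Choose $\eta=c(1+G(x))^{-1/r}$, with $c$ so small that the second term contributes at most $e^{-B}/2$. We obtain $1/m\le C\varepsilon^{-1/2}(1+G)^{1/r}$. Together with (8), this gives
$$\|1/m\|_r\le C\varepsilon^{-1/2},\qquad\|\log w\|_\infty\le C\varepsilon^{-1/2}. \tag{9}$$

If $\varepsilon<1$, then $\|u_0\|_{1+\varepsilon,\mu}=2$. Using $u_0=wp_0/m$, Jensen's inequality and (9), we find
$$2\le\int u_0^{1+\varepsilon}\mu=\int p_0\Big(\frac{wp_0}{m}\Big)^\varepsilon\le\|w\|_\infty^\varepsilon\Big(\int\frac{p_0^2}{m}\Big)^\varepsilon\le e^{C\sqrt\varepsilon}\,(C\varepsilon^{-1/2})^\varepsilon .$$
The right side tends to $1$ as $\varepsilon\to0$, so $\varepsilon\ge c$. Since $1/\mu=w/m$, (9) now gives
$$c\le w\le C,\qquad\|1/\mu\|_r\le C,\qquad\|u_0\|_{2,\mu}\le\|u_0\|_{r,\mu}\le C. \tag{10}$$
For the last bound we used $\|u_0\|_{r,\mu}^r=\int p_0^r\mu^{1-r}$.

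**Step 2: a spectral gap.** We use the Lyapunov function argument of Bakry et al. (2008). Define
$$\psi=2\|w\|_\infty-T^{-2}\int_0^T(T-t)u_t\,dt .$$
The subtracted term lies between $0$ and $w$, so $c\le\psi\le C$. Integration by parts in time gives
$$T\,L\psi=u_0-w. \tag{11}$$
For $f\in C^1$, write $\mathcal E(f)=\int|\nabla f|^2\mu$. Then
$$\int\frac{-L\psi}{\psi}f^2\mu=\int\Big(\frac{2f\,\nabla f\cdot\nabla\psi}{\psi}-\frac{f^2|\nabla\psi|^2}{\psi^2}\Big)\mu\le\mathcal E(f).$$
By (10), (11) and $u_0\mu=p_0$, it follows that
$$\|f\|_{2,\mu}^2\le CT\,\mathcal E(f)+C\|f\|_2^2 .$$
If $\int f\,dx=0$, the Sobolev–Poincaré and Hölder inequalities give
$$\|f\|_2^2\le C\|\nabla f\|_{2r/(r+1)}^2\le C\|1/\mu\|_r\,\mathcal E(f)\le C\mathcal E(f).$$
Since $T\ge\tau$, we conclude that $\operatorname{Var}_\mu f\le CT\,\mathcal E(f)$ for all $f$. The spectral gap of $L$ is therefore $\lambda\ge c/T$.

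**Step 3: excluding deep wells.** Let $t_0=16\|u_0\|_{2,\mu}^2/\lambda$, so that $t_0\le CT$. Put
$$Z(x)=\sup_{t\ge t_0}|u_t(x)-1|,\qquad E=\{Z\ge1/2\}.$$
The function $Z$ is continuous because $u_t\to1$ uniformly. Hence $E$ is compact. The spectral theorem gives $\|\partial_tu_t\|_{2,\mu}\le t^{-1}e^{-\lambda t/2}\|u_0\|_{2,\mu}$. Therefore
$$\|Z\|_{2,\mu}\le\int_{t_0}^\infty\|\partial_tu_t\|_{2,\mu}\,dt\le\frac{2\|u_0\|_{2,\mu}}{\lambda t_0},\qquad\int_Ep_0\le2\int Zu_0\mu\le\frac14 .$$

We next show that the diffusion leaves $E$ quickly from every starting point. Choose a smooth $\zeta$ with $1_E\le\zeta\le1$ and $\beta:=\int\zeta p_0\le1/2$. The function
$$F=p_0\,\frac{\zeta-\beta}{1-\beta}$$
has integral zero, satisfies $|F|\le p_0$, and equals $p_0$ on $E$. Let $\chi\in C^2$ solve $-\nabla\cdot(\mu\nabla\chi)=F$. Lemma A.1 and (10) give $\operatorname{osc}\chi\le C$. Also $L\chi=-u_0$ on $E$. By (11),
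$$L(T\psi+\chi)=-w\le-c\quad\text{on }E,\qquad\operatorname{osc}(T\psi+\chi)\le CT .$$
Let $\sigma=\inf\{t\ge0:X_t\notin E\}$. Dynkin's formula gives $\mathbb E_x\sigma\le C_1T$ for every $x$, with $C_1=C_1(d,B,\tau)$.

By continuity, $Z(X_\sigma)\le1/2$. Thus $u_s(X_\sigma)\ge1/2$ for all $s\ge t_0$. For $t\ge t_0+2C_1T$, the strong Markov property and Markov's inequality give
$$u_t(x)\ge\mathbb E_x\big[u_{t-\sigma}(X_\sigma);\ \sigma\le2C_1T\big]\ge\tfrac14 .$$
Take $t=nT$ with an integer $n\le C$. Then (7) yields $u_0\ge c$, that is,
$$\mu\le C. \tag{12}$$

**Step 4: regularity.** Let $g=\partial_t\rho_t|_{t=T}=\mu Lu_T$. By (6), (10) and (12),
$$\|g\|_r^r\le\|\mu\|_\infty^{r-1}\|Lu_T\|_{r,\mu}^r\le C .$$
The Calderón–Zygmund estimate for (5) bounds $\nabla U$ in $W^{1,r}$. This space embeds in $C^\alpha$, because $\alpha=1-d/r$. In particular $\mu\ge c$, and so $0\le u_t\le\|u_0\|_\infty\le C$ for all $t$.

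The interior parabolic Schauder estimate on the time interval $[T-\tau/2,T]$ now gives $\|Lu_T\|_{C^\alpha}\le C$. Hence $\|g\|_{C^\alpha}\le C$. The elliptic Schauder estimate for (5) then gives $\|U\|_{\mathcal X}\le C$. ∎

### B.2 Estimation of the Terminal Velocity

Define
$$g_0(U;p_0)=\partial_t\rho_t|_{t=T}=e^{TA_U}A_Up_0,\qquad g_h(U;p_0)=\frac{\rho^{(K)}-\rho^{(K-1)}}{h}\quad(h=T/K).$$
These functions have integral zero. For fixed $K\ge2$, the map $U\mapsto g_h(U;p_0)$ is continuous from $\mathcal X$ to $C^\alpha$, because $R_U$ integrates against a smooth Gaussian kernel centered at $S(x)$.

**Lemma B.2.** *Fix $B,T,\Lambda$. There are $h_0,C>0$ such that $\|g_h(U;p_0)\|_{C^1}\le C$ whenever $0\le h\le h_0$, $\|U\|_{\mathcal X}\le\Lambda$ and $p_0\in\mathcal D(B)$.*

*Suppose moreover that, within these sets, $U_n\to U$ in $C^2$, $p_0^n\to p_0$ in $C^4$, and $h_n\to0$, where $h_n=0$ is allowed. Then $g_{h_n}(U_n;p_0^n)\to g_0(U;p_0)$ in $C^\alpha$.*

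*Proof.* Choose $h_0\le T/2$ so small that $h_0\|\nabla^2U\|_\infty\le1/2$ throughout the ball, and first let $h>0$. For $s\in[0,1]$, the maps $S_s=\mathrm{id}-sh\nabla U$ and their inverses are uniformly $C^{1,\alpha}$ diffeomorphisms. Testing against smooth functions shows that
$$S_\#f-f=h\,\nabla\cdot Jf,\qquad Jf=\int_0^1(S_s)_\#(f\nabla U)\,ds. \tag{13}$$
The change of variables formula gives $\|Jf\|_{C^\alpha}\le C\|f\|_{C^\alpha}$.

Put $\gamma_k=(\rho^{(k+1)}-\rho^{(k)})/h$. Then $\gamma_{k+1}=R_U\gamma_k$ and $g_h=\gamma_{K-1}$. The first term is
$$\gamma_0=\frac{H_hp_0-p_0}{h}+H_h\,\frac{S_\#p_0-p_0}{h}.$$
It is bounded in $C^\alpha$, because
$$S_\#p_0=\frac{p_0}{\det(I-h\nabla^2U)}\circ S^{-1},\qquad S^{-1}=\mathrm{id}+h\,\nabla U\circ S^{-1}.$$
Iterating (13) gives
$$\gamma_k=H_{kh}\gamma_0+h\sum_{j<k}H_{(k-j)h}\nabla\cdot J\gamma_j. \tag{14}$$
For $0<t\le T$, the heat kernel satisfies
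$$\|H_t\nabla\cdot F\|_{C^\alpha}\le Ct^{-1/2}\|F\|_{C^\alpha},\qquad\|H_t\nabla\cdot F\|_{C^1}\le Ct^{-1+\alpha/2}\|F\|_{C^\alpha}.$$

Let $N_\omega=\max_{k<K}e^{-\omega kh}\|\gamma_k\|_{C^\alpha}$. The first heat estimate and (14) give $N_\omega\le C+C\omega^{-1/2}N_\omega$. Choosing $\omega$ large bounds all $\gamma_k$ in $C^\alpha$. Since $(K-1)h\ge T/2$ and $t^{-1+\alpha/2}$ is integrable, the second heat estimate then bounds $\gamma_{K-1}$ in $C^1$.

For $h=0$, the same argument applies to $\gamma_t=\partial_t\rho_t$, which satisfies
$$\gamma_t=H_tA_Up_0+\int_0^tH_{t-s}\nabla\cdot(\gamma_s\nabla U)\,ds .$$

We turn to convergence. By (13), the initial terms $\gamma_0^n$ converge to $A_Up_0$ in distributions. They are bounded in $C^\alpha$, so they converge uniformly. For a smooth test function $\varphi$,
$$\int\varphi\,g_{h_n}(U_n;p_0^n)=\int\mathbb E_x[\varphi(Y_n)]\,\gamma_0^n(x)\,dx .$$
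Here $Y_n$ is the state at time $T-h_n$ of the sampler with energy $U_n$, or of its diffusion if $h_n=0$. Drive all these processes by one Brownian motion. The drifts are uniformly Lipschitz and converge uniformly, so Grönwall's inequality gives $\mathbb E_x\varphi(Y_n)\to P_T\varphi(x)$ uniformly in $x$. This proves convergence in distributions, and the $C^1$ bound upgrades it to convergence in $C^\alpha$. ∎

### B.3 Proof of Theorem 3.1

The bound is Proposition B.1. For existence, let $D_p\psi=\nabla\cdot(p\nabla\psi)$. This operator is an isomorphism from $\mathcal X$ onto the mean-zero functions in $C^\alpha$, uniformly over $p\in\mathcal D(B)$. Define
$$\Phi_0(U)=D_p^{-1}\big(g_0(U;p_0)-\Delta p\big).$$
By Lemma B.2, $\Phi_0$ is continuous and maps bounded sets to precompact sets. A fixed point satisfies $A_Up=A_U\rho_T$. The kernel of $A_U$ is spanned by $\mu_U$, and $p-\rho_T$ has mass zero. So the fixed points are exactly the solutions of $q_\infty(U)=p$.

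We compute the degree through two compact homotopies.

1. Replace $p_0$ by $(1-s)p+sp_0$ and decrease $s$ from $1$ to $0$. These densities lie in some $\mathcal D(B')$ with $B'=B'(d,B)$. Proposition B.1 bounds all fixed points along this homotopy.
2. Consider $D_p^{-1}(s\,g_0(U;p)-\Delta p)$ and decrease $s$ from $1$ to $0$. At a fixed point, $f=A_Up$ has mass zero and satisfies $f=s\,e^{TA_U}f$. Strict $L^1$ contraction forces $f=0$. So $U$ is the mean-zero version of $-\log p$. At $s=0$ the map is constant, with this value.

Consequently there is $\Lambda=\Lambda(d,B,T)$ such that $\Phi_0$ has no fixed point of norm $\Lambda$ and
$$\deg\big(I-\Phi_0,\ \{\|U\|_{\mathcal X}<\Lambda\},\ 0\big)=1. \tag{15}$$
In particular, a solution exists.

Finally, let $p$ be smooth and let $U\in C^{k,\alpha}$ be a solution, $k\ge2$. Interior parabolic regularity gives $u_T\in C^{k+1,\alpha}$. Since $U=\log u_T-\log p$ up to a constant, $U\in C^{k+1,\alpha}$. By induction, $U$ is smooth. ∎

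### B.4 Proof of Theorem 3.2

**Part (a).** A Lipschitz energy has a gradient almost everywhere, and every $X_k$ has a density, so the sampler is well defined. Its output is $H_h(S_\#\rho^{(K-1)})$, which has the stated form.

Conversely, fix $\nu$. If $K=1$, take $S$ to be the optimal map from $p_0$ to $\nu$. Now let $K\ge2$. For a probability measure $\zeta$, let $S_\zeta=\mathrm{id}-\nabla\psi_\zeta$ be the optimal map from $H_h\zeta$ to $\nu$. Define
$$\Gamma(\zeta)=(S_\zeta)_\#\big(H_h(S_\zeta)_\#\big)^{K-2}p_0 .$$

We check that $\Gamma$ is weakly continuous. If $\zeta_n\to\zeta$ weakly, then $H_h\zeta_n\to H_h\zeta>0$ uniformly. By stability and uniqueness of optimal plans,
$$(\mathrm{id},S_{\zeta_n})_\#H_h\zeta\ \to\ (\mathrm{id},S_\zeta)_\#H_h\zeta\quad\text{weakly}.$$
By Lusin's theorem, this implies $S_{\zeta_n}\to S_\zeta$ in Lebesgue measure. Hence $(S_{\zeta_n})_\#f_n\to(S_\zeta)_\#f$ weakly whenever $f_n\to f$ in $L^1$. The operator $H_h$ turns weak convergence into uniform convergence, so induction over the steps gives $\Gamma(\zeta_n)\to\Gamma(\zeta)$.

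The probability measures on $\mathbb T$ form a compact convex set. By the Schauder–Tychonoff theorem, $\Gamma(\zeta)=\zeta$ for some $\zeta$. For $U=\psi_\zeta/h$, we have $\rho^{(K-1)}=H_h\zeta$. Therefore $q_K(U)=H_h(S_\zeta)_\#H_h\zeta=H_h\nu$.

**Part (b) for bounded $K$.** Take $\nu=p$ above. The source density, which is $p_0$ or $H_h\zeta$, has a lower bound and a $C^{1,\alpha}$ norm controlled by $d,B,h$. The regularity statement in Appendix A.1 gives $\|U\|_{\mathcal X}\le C(d,B,T,K)$. It therefore suffices to find $K_0(d,B,T)$ such that, for $K\ge K_0$, there is a solution in the ball of radius $\Lambda$ from (15).

**A discrete fixed-point map.** For small $\psi\in\mathcal X$, put
$$M_p(\psi)=\big(p\circ(\mathrm{id}-\nabla\psi)\big)\det(I-\nabla^2\psi).$$
The diffeomorphism $\mathrm{id}-\nabla\psi$ pushes $M_p(\psi)$ forward to $p$. In particular, $M_p(\psi)$ has mass one. Taylor expansion gives $M_p(\psi)=p-D_p\psi+N_p(\psi)$, where $N_p(0)=0$ and
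$$\|N_p(\psi)-N_p(\psi')\|_{C^\alpha}\le C\big(\|\psi\|_{\mathcal X}+\|\psi'\|_{\mathcal X}\big)\|\psi-\psi'\|_{\mathcal X}.$$
The contraction principle provides a continuous map $\Psi_p$, defined on small mean-zero $f\in C^\alpha$, such that
$$M_p(\Psi_p(f))=p+f,\qquad\|\Psi_p(f)+D_p^{-1}f\|_{\mathcal X}\le C\|f\|_{C^\alpha}^2. \tag{16}$$
The constants and the size of the domain are uniform over $\mathcal D(B)$.

For $\|U\|_{\mathcal X}\le\Lambda$, define
$$\Phi_h(U)=h^{-1}\Psi_p\big(H_hp-p-h\,g_h(U;p_0)\big).$$
By Lemma B.2, the argument of $\Psi_p$ is $O(h)$ in $C^1$. For small $h$, the map $\Phi_h$ is therefore well defined, continuous and compact.

Suppose $\Phi_h(U)=U$. By (16), the map $S=\mathrm{id}-h\nabla U$ satisfies
$$S_\#\big(H_hp-\rho^{(K)}+\rho^{(K-1)}\big)=p .$$
Apply $H_h$ and use $R_U\rho^{(K-1)}=\rho^{(K)}$. This gives
$$R_U\big(H_hp-\rho^{(K)}\big)=H_hp-\rho^{(K)} .$$
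The function on the right has mass zero, so it vanishes by strict $L^1$ contraction. Every fixed point thus satisfies $q_K(U)=H_hp$.

**Part (b) for large $K$.** Suppose that no $K_0$ exists. Then there are $K_n\to\infty$ and $p_0^n,p^n\in\mathcal D(B)$ whose maps $\Phi^{(n)}=\Phi_{h_n}$ have no fixed point in the closed ball. After passing to a subsequence, $p_0^n\to p_0$ and $p^n\to p$ in $C^4$, with limits in $\mathcal D(B)$. Let $\Phi_0$ be the map of Appendix B.3 for these limits.

We claim that $\Phi^{(n)}\to\Phi_0$ uniformly on the closed ball. Any sequence $U_n$ in the ball has a subsequence that converges in $C^2$ to some $U$ in the ball. By (16),
$$\Phi^{(n)}(U_n)=D_{p^n}^{-1}\Big(g_{h_n}(U_n;p_0^n)-\frac{H_{h_n}p^n-p^n}{h_n}\Big)+O(h_n)\quad\text{in }\mathcal X .$$
Along the subsequence, Lemma B.2 shows that both $\Phi^{(n)}(U_n)$ and $\Phi_0(U_n)$ converge to $\Phi_0(U)$ in $\mathcal X$. This proves the claim.

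Since $\Phi_0$ is compact and has no fixed point on the boundary sphere, $\|U-\Phi_0(U)\|_{\mathcal X}$ is bounded away from zero there. By (15), $I-\Phi^{(n)}$ has degree $1$ for large $n$. So $\Phi^{(n)}$ has a fixed point, a contradiction.

Finally, suppose $U_K\to U$ in $C^2$ along a subsequence. The coupling used in Lemma B.2 gives $q_K(U_K)\to q_\infty(U)$ weakly. Since $H_hp\to p$, we obtain $q_\infty(U)=p$. ∎

### B.5 Proof of Theorem 3.4

**Part (a).** Write $\mu=\mu_U$. If $\mu=p$, then $P_T(u_0-1)=0$. The operator $P_T$ is injective by the spectral theorem, so $p_0=\mu=p$.

Equation (1) is a continuity equation with velocity $-\nabla\log u_t$. The Benamou–Brenier inequality and the entropy dissipation identity give
$$\frac{W_2^2(p_0,p)}{T}\le\int_0^T\!\!\int\rho_t|\nabla\log u_t|^2=\mathrm{KL}(p_0\|\mu)-\mathrm{KL}(p\|\mu)\le\mathrm{KL}(p_0\|\mu).$$
Let $\kappa=e^{2B}$, so that $p_0\le\kappa p$. Since $\int p\log_+(\mu/p)\le1$,
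$$\mathrm{KL}(p_0\|\mu)\le\log\kappa+\kappa\int p\log_+\frac p\mu\le\log\kappa+\kappa\big(\mathrm{KL}(p\|\mu)+1\big).$$
Combining the two displays and using $\log\kappa\le\kappa$ proves (a).

**Part (b).** For $T\ge1$, Proposition B.1 bounds all solutions in $\mathcal X$ independently of $T$. Their Gibbs densities are therefore uniformly bounded above and below. Their spectral gaps and their time-one transition densities are uniformly bounded below. By Doeblin's argument,
$$\|P_tf\|_\infty\le Ce^{-ct}\|f\|_\infty\qquad\text{whenever }\int f\mu=0 .$$
Taking $f=u_0-1$ gives $\|p/\mu-1\|_\infty\le Ce^{-cT}$, which proves the stated estimate for large $T$. Taking $f=Lu_0$ gives $\|\partial_t\rho_t\|_\infty\le Ce^{-ct}$.

Now let $U,U'$ be two solutions and put $V=U-U'$. Let $\gamma_t,\gamma_t'$ be the time derivatives of the corresponding densities. By Duhamel's formula,
$$\nabla\cdot(p\nabla V)=\gamma_T-\gamma_T'=e^{TA_U}\nabla\cdot(p_0\nabla V)+\int_0^Te^{(T-t)A_U}\nabla\cdot(\gamma_t'\nabla V)\,dt .$$
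On distributions of mass zero, use the norm $\|f\|_*=\sup\{\int f\varphi:\mathcal E(\varphi)\le1\}$, where $\mathcal E(\varphi)=\int|\nabla\varphi|^2\mu$. The spectral gap gives $\|e^{tA_U}f\|_*\le e^{-ct}\|f\|_*$. Moreover,
$$\|\nabla\cdot(f\nabla V)\|_*\le C\|f\|_\infty\|\nabla V\|_2,\qquad\|\nabla\cdot(p\nabla V)\|_*\ge c\|\nabla V\|_2 .$$
It follows that $\|\nabla V\|_2\le C(1+T)e^{-cT}\|\nabla V\|_2$. For large $T$, this forces $V=0$. ∎

### B.6 Proof of Theorem 3.5

**Upper bounds.** The Fourier series of $H_h^{-1}p$ may diverge, so we truncate it:
$$p_{h,N}(x)=\sum_{|k|\le N}e^{h|k|^2}\hat p(k)e^{ik\cdot x}.$$
This function is real and has integral one. Whenever it belongs to $\mathcal D(B+1)$, Theorem 3.2(b) gives an energy $U_K$ with
$$\|U_K\|_{\mathcal X}\le C(d,B+1,T),\qquad\|q_K(U_K)-p\|_\infty\le\sum_{|k|>N}|\hat p(k)|. \tag{17}$$

For smooth $p$, take $N=h^{-1/2}$. The multipliers are at most $e$, so $p_{h,N}\to p$ in every $C^j$ by dominated convergence. Thus (17) applies for large $K$, and its error bound is $O(K^{-n})$ for every $n$.

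In the analytic case, fix $0<a'<a$ and take $N=a'/h$. For $|k|\le N$ we have $e^{h|k|^2}\le e^{a'|k|}$. Also $\sum_k|k|^je^{a'|k|}|\hat p(k)|<\infty$ for every $j$. Hence again $p_{h,N}\to p$ in every $C^j$. For large $K$, (17) bounds the error by
$$C_{a'}e^{-a'N}=C_{a'}e^{-a'^2K/T}.$$
The bound on $U_K$ does not depend on $a'$. Letting $a'\uparrow a$ sufficiently slowly with $K$ proves the upper bound.

**Lower bound.** Every output has the form $H_h\nu$, so its $k$-th Fourier coefficient has modulus at most $e^{-h|k|^2}$. Fix $a<a_1<a_2$. Infinitely many $k$ satisfy $|\hat p(k)|\ge e^{-a_1|k|}$. For each such large $k$, take $K=\lfloor T|k|/a_2\rfloor$, so that $h|k|\ge a_2$. Then
$$\|q_K(V_K)-p\|_1\ge|\hat p(k)|-e^{-h|k|^2}\ge e^{-a_1|k|}-e^{-a_2|k|}.$$
Along this sequence $|k|/K\to a_2/T$. Therefore
$$\limsup_{K\to\infty}K^{-1}\log\|q_K(V_K)-p\|_1\ge-a_1a_2/T .$$
Letting $a_1,a_2\downarrow a$ completes the proof. ∎
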